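\documentclass[11pt]{amsart}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\pop}{\mathrm{pop}}
\newcommand{\emp}{\mathrm{emp}}
\newcommand{\Cov}{\mathrm{Cov}^{\mathrm{res}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Consistency for Linear Response Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Elliott and Murfet proved that susceptibility estimators for singular statistical models are consistent. We give a short proof, under weaker hypotheses, from a uniform law of large numbers and the concentration of the posterior near the zeros of the loss. A second short argument treats observables whose support contains no true parameter, and an example shows that some hypothesis on the support is necessary.
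\end{abstract}

\maketitle

\section{Introduction}

A \emph{susceptibility} \cite{Baker} is the derivative of a posterior expectation with respect to the data distribution. It can be written as a posterior covariance, and one estimates it by forming the same covariance with every population average replaced by a sample average. Elliott and Murfet \cite{EM} proved that this estimator is consistent even when the model is singular. Their proof introduces a kernel on pairs of data points, expands its population and empirical moments on a resolution of singularities, matches the leading coefficients as the inverse temperature $\beta$ tends to zero, and integrates over the data. We give a proof that needs none of these steps.

Let $q$ be the true distribution, let $(p_w)_{w\in W}$ be the model, and put $f(x,w)=\log(q(x)/p_w(x))$. The loss, and its variation under a perturbation $\xi$ of $q$, are
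\[K(w)=\int f(x,w)q(x)\dd x,\qquad \Delta K(w)=\int \xi(x)f(x,w)q(x)\dd x.\]
A subscript $n$ denotes the corresponding average over $n$ samples. The standing assumptions are those of \cite{EM} and are recalled in \S\ref{sec:setup}. The restricted covariance $\Cov$, which includes the factor $(n\beta)^{-M}$, is recalled in Definitions \ref{def:cov} and \ref{def:covdiff}.

\begin{theorem}\label{thm:main}
Let $S\subset W$ be a neatly embedded submanifold, let $P$ be a linear differential operator of order $M$ whose coefficient lifts are $L^4(q)$-valued real analytic, and put $\OO=P\delta_S$. Let $\xi\in L^4_0(q)$, and let $\beta=\beta(n)$ satisfy $n\beta\to\infty$. Then, as $n\to\infty$,
\begin{equation}\label{eq:main}
\Cov_{\emp}(\OO_n,\Delta K_n)-\Cov_{\pop}(\OO,\Delta K)\longrightarrow 0
\end{equation}
in probability, in each of the following cases:
\begin{itemize}
\item[(a)] $K$ vanishes at some point of $S$;
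\item[(b)] $\beta\to0$, and the excess loss is in standard form on $S$ and on $W$ (Definition \ref{def:standard});
\item[(c)] $n\beta^2\to0$.
\end{itemize}
\end{theorem}

Case (a) already contains the main theorem of \cite{EM}. This needs explanation, because the statement printed there places no condition on $K|_S$. The proof there is carried out under a supposition made in the definition ``Standard form'' of \cite[\S3.3.1]{EM}: in local coordinates on $S$ one has $K=u^{2k}$ and $f=u^ka$. Here $k\ne0$, since the real log canonical threshold must be finite. So $K$ vanishes at $u=0$, which is (a). One might instead apply the supposition to the loss minus its minimum, as Watanabe does for misspecified models, and this reading is case (b). If the supposition is dropped altogether, then case (c) is all that is true: Appendix \ref{app:example} gives a Gaussian model that meets every printed hypothesis and violates \eqref{eq:main} whenever $n\beta^2\not\to0$. In no case do we need the hypothesis of \cite{EM} that the lifts and their derivatives have relatively finite variance, and in case (a) we do not need $\beta\to0$.

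The proof of (a) rests on one observation. Where $K$ vanishes we have $p_w=q$, so $\Delta K$ vanishes too. The posteriors concentrate near such points, and therefore both terms of \eqref{eq:main} tend to zero. This is carried out in \S\ref{subsec:zero}. Cases (b) and (c) follow from a total variation bound proved in \S\ref{subsec:general}, which a reader interested only in (a) may skip. In \S\ref{sec:differential} the product rule reduces any $P$ to a multiplication operator.

\subsection{Related work}

The estimator and the reduction from differential to functional observables are due to Elliott and Murfet \cite{EM}, and \S\ref{sec:differential} is a condensed version of their reduction. What we replace is the analytic part of their proof, \cite[\S3.3]{EM}, whose moment calculations they credit to an approach of Furman. We know of no other proof of their theorem. Nakamura and Matsugu \cite{NM} have since studied a different question, the leading coefficient of a posterior loss covariance at $\beta=1$.

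Our tools are classical, and we prove what we use. Lemma \ref{lem:concentration} is the compactness argument for consistency that goes back to Wald \cite{Wald} and, for posteriors with many optimal parameters, to Berk \cite{Berk}; see \cite{Mildner} for recent and far more general concentration results. Berk also showed that a misspecified posterior need not converge, which is the mechanism behind Appendix \ref{app:example}. Lemma \ref{lem:ulln} is a simple case of Watanabe's bound on analytic empirical processes \cite[Theorem 5.8]{WatanabeGrey}. The standard form, and the resulting factorization of the fluctuation of the empirical loss, are also his \cite{WatanabeGrey,WatanabeGreen}. Inequality \eqref{eq:stability} is a familiar step in the stability theory of Bayesian inverse problems \cite{Stuart,Sprungk}. For regular models, Ray, Avella Medina and Rush \cite{Ray} approximate tempered posteriors in total variation in the same regime $n\beta\to\infty$, $\beta\to0$.

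\section{Setup}\label{sec:setup}

The parameter space $W\subset\RR^d$ is a compact real analytic manifold with corners, carrying a real analytic prior density $\varphi$. The data $x_1,x_2,\ldots$ are independent with density $q>0$ on a manifold $X$. We write $\|\cdot\|$ for the supremum norm of a function of the parameter, $\|\cdot\|_s$ for the norm of $L^s(q)$, and
\[t=n\beta.\]

\begin{definition}
A function $F(x,w)$ is \emph{$L^s(q)$-valued real analytic} if, in a local coordinate $u$ centred at any given parameter, it is the sum of a series $\sum_\alpha a_\alpha(x)u^\alpha$ with $\sum_\alpha\|a_\alpha\|_s\,r^{|\alpha|}<\infty$ for some $r>0$. Its population and sample averages are
\[\bar F(w)=\int F(x,w)q(x)\dd x,\qquad F_n(w)=\frac1n\sum_{j=1}^nF(x_j,w).\]
\end{definition}

\begin{assumption}
As in \cite{EM}, the function $f$ is $L^4(q)$-valued real analytic.
\end{assumption}

A \emph{perturbation} is an element $\xi$ of $L^4_0(q)$, the space of functions in $L^4(q)$ with mean zero. H\"older's inequality, applied to each coefficient, shows that $\xi f$ is $L^2(q)$-valued real analytic. The averages of $f$ are $K$ and $K_n$, and those of $\xi f$ are $\Delta K$ and $\Delta K_n$.

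\begin{definition}
Let $S\subset W$ be a compact submanifold which is \emph{neatly embedded}: $\partial S=S\cap\partial W$, and $S$ is transverse to the boundary strata of $W$. Let $\delta_S$ denote integration over $S$. We consider \emph{observables} $\OO=P\delta_S$ with $P=\sum_{|\alpha|\le M}g_\alpha\partial^\alpha$, where each $g_\alpha$ is the population average of an $L^4(q)$-valued real analytic function, called its \emph{lift}. Using the sample averages $g_{\alpha,n}$ of the lifts instead gives $\OO_n$. The observable is \emph{functional} if $M=0$ and \emph{differential} if $M>0$.
\end{definition}

Let $T$ be $W$, $S$, or a closed boundary face of $S$. Put $\mu_T=\varphi\dd\mathrm{vol}_T$, a finite measure which must be nonzero for the posteriors below to be defined. Its support is the closure of $T\cap\{\varphi>0\}$. Discarding the rest of $T$ changes no posterior, so we may assume that every nonempty open subset of $T$ has positive measure. In particular, the point in Theorem \ref{thm:main}(a) is understood to lie in the support of $\mu_S$, as the origin of a standard form does.

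\begin{definition}\label{def:cov}
The \emph{population} and \emph{empirical posteriors} on $T$ are the probability measures proportional to $e^{-tK}\mu_T$ and $e^{-tK_n}\mu_T$. Write $\EE^{\pop}_T$ and $\EE^{\emp}_T$ for their expectations, and let $\bullet$ stand for either superscript. For continuous functions $g$ on $T$ and $D$ on $W$, put
\[C^\bullet_T(g,D)=\EE^\bullet_T[gD]-\EE^\bullet_T[g]\,\EE^\bullet_W[D].\]
The \emph{restricted covariances} of a functional observable $\OO=g\delta_S$ are
\[\Cov_{\pop}(\OO,\Delta K)=C^{\pop}_S(g,\Delta K),\qquad \Cov_{\emp}(\OO_n,\Delta K_n)=C^{\emp}_S(g_n,\Delta K_n).\]
\end{definition}

Directly from the definition,
\begin{equation}\label{eq:bound}
|C^\bullet_T(g,D)|\le\|g\|\big(\EE^\bullet_T|D|+\EE^\bullet_W|D|\big)\le2\|g\|\,\|D\|,
\end{equation}
and hence, by bilinearity,
\begin{equation}\label{eq:replace}
|C^\bullet_T(g',D')-C^\bullet_T(g,D)|\le2\|g'-g\|\,\|D'\|+2\|g\|\,\|D'-D\|.
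\end{equation}
The next lemma is the only probabilistic input to the proof.

\begin{lemma}\label{lem:ulln}
Let $F$ be $L^2(q)$-valued real analytic on $W$ or on a compact box. Then $\bar F$ is smooth, and $\|\partial^\gamma(F_n-\bar F)\|=O_p(n^{-1/2})$ for every multi-index $\gamma$.
\end{lemma}

\begin{proof}
By compactness and the chain rule, it suffices to work on a coordinate cube $|u|_\infty\le r$ for which $\sum_\alpha\|a_\alpha\|_2(2r)^{|\alpha|}<\infty$. The function $\sum_\alpha|a_\alpha(x)|(2r)^{|\alpha|}$ is then $q$-integrable, so we may average and differentiate the series term by term. The sample mean of $a_\alpha$ has standard deviation at most $n^{-1/2}\|a_\alpha\|_2$. Taking the expectation over the data therefore gives
\[\EE\sup_{|u|_\infty\le r}|\partial^\gamma(F_n-\bar F)|\le n^{-1/2}\sum_\alpha\|a_\alpha\|_2\,(1+|\alpha|)^{|\gamma|}\,r^{|\alpha|-|\gamma|}.\]
The sum is finite, and Markov's inequality completes the proof.
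\end{proof}

\section{Functional Observables}\label{sec:functional}

By Lemma \ref{lem:ulln} and \eqref{eq:replace}, the case $M=0$ of Theorem \ref{thm:main} follows from the statement that
\begin{equation}\label{eq:goal}
C^{\emp}_S(g,\Delta K)-C^{\pop}_S(g,\Delta K)\longrightarrow0\quad\text{in probability.}
\end{equation}
We prove this for every fixed continuous function $g$ on $S$, which will also suffice for $M>0$.

\subsection{Supports containing a true parameter}\label{subsec:zero}

\begin{lemma}\label{lem:concentration}
Suppose that $K$ vanishes at a point of $T$ and that $n,t\to\infty$. Then $\EE^{\pop}_T|\Delta K|\to0$, and $\EE^{\emp}_T|\Delta K|\to0$ in probability.
\end{lemma}

\begin{proof}
The Kullback--Leibler divergence $K(w)$ is nonnegative and vanishes only if $p_w=q$ almost everywhere. In that case $f(\cdot,w)=0$, and so $\Delta K(w)=0$. Given $\eps>0$, there is therefore a $\delta>0$ such that $K\ge4\delta$ on the compact set $A=\{w\in T:|\Delta K(w)|\ge\eps\}$. The set $U=\{w\in T:K(w)<\delta\}$ is open and nonempty, so $\mu_T(U)>0$.

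Let $G$ be $K$ or $K_n$. By Lemma \ref{lem:ulln}, $\|G-K\|\le\delta$ with probability tending to one. On this event $G\ge3\delta$ on $A$ and $G\le2\delta$ on $U$, so the corresponding posterior satisfies
\[\EE^\bullet_T|\Delta K|\le\eps+\|\Delta K\|\,\frac{\int_Ae^{-tG}\dd\mu_T}{\int_Ue^{-tG}\dd\mu_T}\le\eps+\|\Delta K\|\,\frac{\mu_T(T)}{\mu_T(U)}\,e^{-t\delta}.\]
The last term tends to zero, and $\eps$ was arbitrary.
\end{proof}

\begin{theorem}\label{thm:zero}
In case (a), both terms of \eqref{eq:goal} tend to zero in probability for every continuous $g$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:concentration} with $T=S$ and with $T=W$, and use the first inequality in \eqref{eq:bound}.
\end{proof}

\begin{remark}
In this case \eqref{eq:main} compares two quantities that are each small, so it says nothing about their ratio. The moment expansions of \cite{EM} also describe rates of decay. We do not recover those rates, and the theorem does not require them.
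\end{remark}

\subsection{General supports}\label{subsec:general}

If $S$ contains no true parameter, the two covariances need not tend to zero. We then compare the posteriors themselves. Let $T$ be $S$ or $W$, choose a minimizer $w_0$ of $K|_T$, and define the \emph{excess losses} on $T$ by
\[L=K-K(w_0),\qquad L_n=K_n-K_n(w_0).\]

\begin{definition}\label{def:standard}
The excess loss is in \emph{standard form} on $T$ if, for some $\delta>0$, the set $\{L\le\delta\}$ is covered by the images of finitely many continuous maps $\pi\colon B=[0,r]^m\to T$, each satisfying
\[L(\pi(u))=u^{2k},\qquad f(x,\pi(u))-f(x,w_0)=u^ka(x,u),\qquad \mu_T|_{\pi(B)}=\pi_*\big(u^hb(u)\dd u\big).\]
Here $k\neq0$ and $h$ are multi-indices, $a$ is $L^2(q)$-valued real analytic on $B$, and $b$ is continuous and positive on $B$. All of these may depend on $\pi$, and the images may overlap.
\end{definition}

This is the supposition of \cite[\S3.3.1]{EM}, applied to the excess loss and with the conditions on the observable removed. The maps $\pi$ are the coordinate boxes of a resolution of singularities; see \cite[Chapters 5--6]{WatanabeGreen}.

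\begin{lemma}\label{lem:tv}
Let $d_T=\sup_{\|c\|\le1}|\EE^{\emp}_T[c]-\EE^{\pop}_T[c]|$, where $c$ ranges over continuous functions on $T$.
\begin{enumerate}
\item If $n\beta^2\to0$, then $d_T\to0$ in probability.
\item If $\beta\to0$ and the excess loss is in standard form on $T$, then $d_T=O_p(\sqrt\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Y=t(L-L_n)$ and $N=\EE^{\pop}_T[e^Y]$. The empirical posterior has density $e^Y/N$ with respect to the population posterior, so
\begin{equation}\label{eq:stability}
d_T\le\EE^{\pop}_T\big|e^Y/N-1\big|\le|1-N|+\EE^{\pop}_T|e^Y-1|\le2\,\EE^{\pop}_T|e^Y-1|.
\end{equation}
Lemma \ref{lem:ulln} gives $\|Y\|\le2t\|K_n-K\|=O_p(\sqrt n\,\beta)$, which proves (1).

For (2), on each box we have $(L_n-L)\circ\pi=u^k(a_n-\bar a)$ and $u^k=\sqrt{L\circ\pi}$. Outside the images of the boxes we have $L>\delta$, so $|L_n-L|\le2\|K_n-K\|\sqrt{L/\delta}$. Applying Lemma \ref{lem:ulln} to $f$ and to each $a$, we obtain
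\[|Y|\le\eps_n\sqrt{tL}\ \text{ on }T,\qquad\text{where }\eps_n=O_p\big(\sqrt{t/n}\big)=O_p\big(\sqrt\beta\big).\]
With probability tending to one, $\eps_n\le1$. On this event, convexity of the exponential and the inequality $y\le(1+y^2)/2$ give
\[|e^Y-1|\le e^{\eps_n\sqrt{tL}}-1\le\eps_ne^{\sqrt{tL}}\le2\eps_ne^{tL/2}.\]
By \eqref{eq:stability}, $d_T\le4\eps_nZ(t/2)/Z(t)$, where $Z(t)=\int_Te^{-tL}\dd\mu_T$.

It remains to bound $Z(t/2)/Z(t)$ independently of $t$. On a box, substitute $u=\theta v$ with $\theta=2^{1/(2|k|)}$, so that $u^{2k}=2v^{2k}$:
\[\int_Be^{-tu^{2k}/2}u^h\dd u=\theta^{|h|+m}\int_{\theta^{-1}B}e^{-tv^{2k}}v^h\dd v\le\theta^{|h|+m}\int_Be^{-tv^{2k}}v^h\dd v.\]
Since $b$ lies between two positive constants, each $\pi(B)$ contributes at most a constant multiple of $Z(t)$ to $Z(t/2)$. So does $\{L>\delta\}$, because its contribution is at most $e^{-t\delta/2}\mu_T(T)$, while $Z(t)\ge e^{-t\delta/2}\mu_T\{L<\delta/2\}$ and $\mu_T\{L<\delta/2\}>0$.
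\end{proof}

\begin{theorem}\label{thm:general}
In cases (b) and (c), the convergence \eqref{eq:goal} holds for every continuous $g$.
\end{theorem}

\begin{proof}
Change the three expectations in $C^\bullet_S(g,\Delta K)$ from empirical to population one at a time. The total change is at most $\|g\|\,\|\Delta K\|\,(2d_S+d_W)$, which tends to zero in probability by Lemma \ref{lem:tv}.
\end{proof}

\section{Differential Observables}\label{sec:differential}

We first recall how \cite[\S4]{EM} defines the restricted covariance when $M>0$. The definition requires $\varphi|_S>0$. Cover $S$ by finitely many charts in which it is cut out by the vanishing of some of the coordinates, and choose a subordinate partition of unity. Pair $\OO$ with a test function, expand in these charts, and integrate by parts in the tangential directions. Each integration by parts takes one derivative off the test function, and either puts it on a coefficient or passes to a boundary face. The result is a finite sum
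\begin{equation}\label{eq:normal}
\OO=\sum_i\partial^{\gamma_i}(\eta_i\delta_{T_i}),
\end{equation}
with derivatives taken in chart coordinates, in which:
\begin{itemize}
\item[(i)] $|\gamma_i|\le M$, and $T_i$ is $S$ or a boundary face of $S$, with $T_i=S$ whenever $|\gamma_i|=M$;
\item[(ii)] $\eta_i$ is a linear combination of the $g_\alpha$ and their derivatives, with deterministic smooth multipliers compactly supported in the chart.
\end{itemize}
All cutoff functions and volume densities are absorbed in these multipliers. Let $\eta_{i,n}$ be the same combination of the $g_{\alpha,n}$. We use nothing about \eqref{eq:normal} beyond (i) and (ii), so the proof applies to every choice of charts and cutoffs.

\begin{definition}\label{def:covdiff}
For $G=K$ or $G=K_n$, put
\[H_i^G=\frac{(-1)^{|\gamma_i|}}{t^M}\cdot\frac{\partial^{\gamma_i}(e^{-tG}\varphi)}{e^{-tG}\varphi}.\]
The \emph{restricted covariances} of $\OO$ are
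\begin{align*}
\Cov_{\pop}(\OO,\Delta K)&=\sum_iC^{\pop}_{T_i}\big(\eta_iH_i^K,\Delta K\big),\\
\Cov_{\emp}(\OO_n,\Delta K_n)&=\sum_iC^{\emp}_{T_i}\big(\eta_{i,n}H_i^{K_n},\Delta K_n\big).
\end{align*}
\end{definition}

Expanding $H_i^G$ in powers of $t$ gives the sum over Leibniz coefficients by which this definition is stated in \cite{EM}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The case $M=0$ was proved in \S\ref{sec:functional}, so let $M>0$. By the product rule,
\[H_i^G=t^{|\gamma_i|-M}\Big((\nabla G)^{\gamma_i}+\sum_{j=1}^{|\gamma_i|}t^{-j}Q_{ij}^G\Big),\]
where $(\nabla G)^\gamma=\prod_l(\partial_lG)^{\gamma_l}$ and each $Q_{ij}^G$ is a fixed polynomial in the derivatives of $G$ and of $\log\varphi$. Define a continuous function $\psi_i$ on $T_i$ by $\psi_i=\eta_i(\nabla K)^{\gamma_i}$ if $|\gamma_i|=M$, and $\psi_i=0$ otherwise. Since $t\to\infty$, property (ii) and Lemma \ref{lem:ulln} give
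\[\|\eta_iH_i^K-\psi_i\|\to0,\qquad\|\eta_{i,n}H_i^{K_n}-\psi_i\|\to0,\qquad\|\Delta K_n-\Delta K\|\to0,\]
the last two in probability. By (i), the sum $g=\sum_{|\gamma_i|=M}\psi_i$ is a fixed continuous function on $S$. Applying \eqref{eq:replace} to each summand in Definition \ref{def:covdiff}, we find
\[\Cov_{\emp}(\OO_n,\Delta K_n)-\Cov_{\pop}(\OO,\Delta K)=C^{\emp}_S(g,\Delta K)-C^{\pop}_S(g,\Delta K)+o_p(1).\]
The right-hand side tends to zero in probability, by Theorem \ref{thm:zero} in case (a) and by Theorem \ref{thm:general} in cases (b) and (c).
\end{proof}

\begin{remark}
One can also normalize the posterior in each summand over the part of $S$ that lies in its chart. The standard form of \cite{EM}, and likewise hypotheses (a) and (b), then refer to the closures of these parts. The proof applies to each summand unchanged, since \S\ref{sec:functional} uses $S$ only as the compact support of a finite measure.
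\end{remark}

\appendix

\section{Necessity of a Hypothesis on the Support}\label{app:example}

We show that case (c) of Theorem \ref{thm:main} is sharp when nothing is assumed about the loss on $S$.

Let $X=\RR^2$, $p_w=N(w,I)$ and $q=p_0$. Let $W$ be the disc $|w|\le2$ with the uniform prior, and let $S$ be the unit circle. Take $\OO=\delta_S$ and $\xi(x)=v\cdot x$ for a unit vector $v$. With $\bar x$ the sample mean,
\[f(x,w)=\tfrac12|w|^2-x\cdot w,\qquad K(w)=\tfrac12|w|^2,\qquad K_n(w)=K(w)-\bar x\cdot w,\qquad\Delta K(w)=-v\cdot w.\]
The circle is neatly embedded, $f$ is $L^4(q)$-valued real analytic, and $\xi\in L^4_0(q)$. The only lift is the constant $1$, whose second moment equals its mean, so it has relatively finite variance. Thus every hypothesis printed in the main theorem of \cite{EM} holds, and the model is even realizable.

\begin{prop}
In this example \eqref{eq:main} fails whenever $n\beta\to\infty$ and $n\beta^2\not\to0$. In particular it fails for $\beta=1/\log n$.
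\end{prop}

\begin{proof}
Both population posteriors are rotation invariant, so $\Cov_{\pop}(\OO,\Delta K)=0$. By \eqref{eq:replace}, Lemma \ref{lem:ulln}, and Lemma \ref{lem:concentration} with $T=W$,
\[\Cov_{\emp}(\OO_n,\Delta K_n)=-\EE^{\emp}_S[v\cdot w]+o_p(1).\]
Put $s=\sqrt n\,\beta$ and $z=\sqrt n\,\bar x$, so that $z\sim N(0,I)$. The empirical posterior on $S$ has density proportional to $e^{sz\cdot w}$. Its mean is $R(s|z|)\,z/|z|$, where
\[R(\kappa)=\frac{\int_0^{2\pi}\cos\theta\,e^{\kappa\cos\theta}\dd\theta}{\int_0^{2\pi}e^{\kappa\cos\theta}\dd\theta}.\]
We have $R(0)=0$, and $R'>0$ because $R'$ is the variance of a nonconstant variable. Along some subsequence $s\ge s_0>0$, and there
\[\big|\EE^{\emp}_S[v\cdot w]\big|\ge R(s_0|z|)\,\frac{|v\cdot z|}{|z|}.\]
The right-hand side is almost surely positive and its law does not depend on $n$. Hence the left-hand side does not tend to zero in probability.
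\end{proof}

\begin{thebibliography}{BWHPM26}

\bibitem[Ber66]{Berk}
Robert~H. Berk.
\newblock Limiting behavior of posterior distributions when the model is incorrect.
\newblock {\em Annals of Mathematical Statistics}, 37(1):51--58, 1966.

\bibitem[BWHPM26]{Baker}
Garrett Baker, George Wang, Jesse Hoogland, Vinayak Pathak, and Daniel Murfet.
\newblock Structural inference: Interpreting small language models with susceptibilities.
\newblock In {\em International Conference on Learning Representations}, 2026. arXiv:2504.18274.

\bibitem[EM26]{EM}
Chris Elliott and Daniel Murfet.
\newblock Linear response estimators for singular statistical models.
\newblock arXiv preprint, May 2026.

\bibitem[Mil26]{Mildner}
Terje Mildner.
\newblock Asymptotics of {G}ibbs posterior measures on infinite-dimensional hypothesis spaces.
\newblock {\em arXiv:2611.23214}, 2026.

\bibitem[NM26]{NM}
Fumito Nakamura and Shohei Matsugu.
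\newblock Measuring the influence of additional data: Asymptotics of posterior loss covariance and variance in singular models.
\newblock {\em arXiv:2612.32978}, 2026.

\bibitem[RAMR26]{Ray}
Ruchira Ray, Marco Avella~Medina, and Cynthia Rush.
\newblock Statistical guarantees for data-driven posterior tempering.
\newblock {\em arXiv:2601.09122}, 2026.

\bibitem[Spr20]{Sprungk}
Bj\"orn Sprungk.
\newblock On the local {L}ipschitz stability of {B}ayesian inverse problems.
\newblock {\em Inverse Problems}, 36(5):055015, 2020. arXiv:1906.07120.

\bibitem[Stu10]{Stuart}
Andrew~M. Stuart.
\newblock Inverse problems: A {B}ayesian perspective.
\newblock {\em Acta Numerica}, 19:451--559, 2010.

\bibitem[Wal49]{Wald}
Abraham Wald.
\newblock Note on the consistency of the maximum likelihood estimate.
\newblock {\em Annals of Mathematical Statistics}, 20(4):595--601, 1949.

\bibitem[Wat09]{WatanabeGrey}
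Sumio Watanabe.
\newblock {\em Algebraic Geometry and Statistical Learning Theory}.
\newblock Cambridge University Press, 2009.

\bibitem[Wat18]{WatanabeGreen}
Sumio Watanabe.
\newblock {\em Mathematical Theory of {B}ayesian Statistics}.
\newblock CRC Press, 2018.

\end{thebibliography}

\end{document}
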